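\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Variational Structure Beyond Period Two:\\ Two Critical Points per Cycle Suffice, and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

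\begin{abstract}
The two-cycles of gradient descent, heavy ball and Nesterov momentum are the critical points of a functional, the \textit{edge coupling}. Each nondegenerate cycle appears once, as a nondegenerate critical point. Regis proposed seeking a variational description of longer cycles. Here we determine how much of this picture can survive. We allow any smooth functional that depends continuously on the loss, with any number of auxiliary variables, provided that its critical points lie exactly over the cycles and do not escape to infinity. For every period, we construct such a functional with two nondegenerate critical points over each nondegenerate cycle. For period $p\ge3$, dimension $d\ge2$ and momentum $\beta<1$, we prove that two cannot be lowered to one, even for strongly convex losses. The obstruction is topological: it comes from counting, modulo three, the ties between critical values near an elliptic umbilic.
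\end{abstract}

\section{Introduction}
\label{sec:intro}

At the edge of stability, gradient descent oscillates with a period close to two~\citep{cohen}. \citet{litman} observed that the exact two-cycles, together with the fixed points, are the critical points of
\begin{equation}
L(w)+L(w')-\frac{1}{2\eta}\|w-w'\|^2 .
\label{eq:edge}
\end{equation}
\citet{regis} carried this edge coupling over to momentum methods by adding the momenta as extra arguments. He showed that the determinant of its Hessian is a nonzero multiple of $\det(M-I)$, where $M$ is the two-step Jacobian. He left orbits of higher period as future work.

For period three, the equations of a cycle have a nonsymmetric Jacobian, so they are not themselves a gradient. This settles very little. A functional only needs to have the right critical points. It may use auxiliary variables, derivatives of the loss, or values of the loss far from the cycle. With that freedom, functionals with the right critical points exist for every period.

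We show that the real cost of leaving period two is \textit{multiplicity}. There is a functional in which every nondegenerate cycle gives one nondegenerate minimum and one nondegenerate saddle. Under mild continuity and boundedness requirements, there is none in which it gives a single nondegenerate critical point. More strongly, if a functional has a single critical point over each nondegenerate cycle, then every such cycle with distinct points is invisible to Morse theory, like the origin for $x\mapsto x^3$.

\subsection{Contributions}

The paper provides:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item A definition of couplings that assumes no formula, and their exact least multiplicity (\cref{sec:couplings}).
\item A coupling with two critical points per cycle, for every period (\cref{sec:upper}).
\item A four-parameter family of strongly convex losses whose cycles unfold an umbilic (\cref{sec:umbilic}).
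\item A proof that this family rules out one nondegenerate critical point per cycle (\cref{sec:morse,sec:obstruction}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Edge coupling and cycles.} \citet{chen} study two-cycles of gradient descent through the two-step map. \citet{litman} and \citet{regis} give their variational description, and \citet{regischewi} use it to derive continuous-time models of training. Longer cycles arise by further period doubling~\citep{hofmann}. For heavy ball they are the standard obstacle to convergence on strongly convex losses~\citep{lessard,goujaud}.

\textbf{Nonexistence of variational principles.} The closest earlier theorem is due to \citet{baillon}. They prove that the cycles of periodic projections onto three or more convex sets are not the minimizers of any fixed function over the product of the sets. The threshold is the same as ours, but the iteration is different. Their function is independent of the data, whereas ours may depend on the data in any continuous way and may have saddles and auxiliary variables.

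Discrete Helmholtz conditions decide whether a difference equation comes from a local Lagrangian~\citep{bourdin,gubbiotti}. They do not constrain functionals that only share its solutions. \citet{bateman} made dissipative equations variational by adding adjoint variables. \Cref{app:examples} shows where that device fails here.

\textbf{Families of functions.} We use the critical groups of \citet{gromoll}, as presented by \citet{chang}. Tracking critical values in families and moving them independently goes back to \citet{cerf} and \citet{hw}. Our cancellation level is a death time in the sense of \citet{barannikov}, and our final count adapts the covering lemma of \citet{kkm}. The umbilic itself is classical. \citet{marelli} studies the gradient lines near it, and \citet{jeffrey} treat umbilics of non-gradient vector fields. To our knowledge, the obstruction that we derive from it is new.

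\section{Couplings for Higher Periods}
\label{sec:couplings}

\subsection{The Cycle Equation}
\label{sec:cycle}

Heavy ball with step size $\eta>0$ and momentum $\beta\in[0,1]$ can be written without the momenta:
\begin{equation}
w_{t+1}=w_t+\beta(w_t-w_{t-1})-\eta\nabla L(w_t),\qquad w_t\in\R^d .
\end{equation}
Gradient descent is the case $\beta=0$. Fix $p\ge2$ and read time modulo $p$. A tuple $\bw=(w_0,\dots,w_{p-1})$ is a periodic trajectory exactly when it is a zero of the residual
\begin{equation}
R(\bw)_t\coloneqq\nabla L(w_t)+\sum_s\Gamma_{ts}w_s ,
\label{eq:residual}
\end{equation}
where
\begin{equation}
\Gamma_{t,t+1}=\frac1\eta,\qquad \Gamma_{tt}=-\frac{1+\beta}{\eta},\qquad \Gamma_{t,t-1}=\frac\beta\eta .
\end{equation}
The other entries are zero, and the first and last entries are added when $p=2$.

We allow any $p\times p$ matrix $\Gamma$ with negative diagonal, nonnegative off-diagonal entries, and $\Gamma_{t,t+1}>0$. This also covers Nesterov momentum (\cref{app:nesterov}) and $p$-periodic schedules $(\eta_t,\beta_t)$.

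A \textit{cycle} is a zero of $R$. It is \textit{simple} if its $p$ points are distinct. It is \textit{nondegenerate} if the Jacobian of $R$,
\begin{equation}
K=\operatorname{diag}(H_0,\dots,H_{p-1})+\Gamma\otimes I_d,\qquad H_t=\nabla^2L(w_t),
\end{equation}
is invertible. The kernel of $K$ consists of the periodic solutions of the linearized update. So nondegeneracy says that $1$ is not an eigenvalue of the $p$-step Jacobian.

We call $\Gamma$ \textit{reversible} if every loop of distinct indices has the same weight in both directions:
\begin{equation}
\Gamma_{t_1t_2}\Gamma_{t_2t_3}\cdots\Gamma_{t_nt_1}=\Gamma_{t_2t_1}\Gamma_{t_3t_2}\cdots\Gamma_{t_1t_n}.
\label{eq:loop}
\end{equation}
This always holds when $p=2$. For $p\ge3$, heavy ball is reversible exactly when $\beta=1$, or $\prod_t\beta_t=1$ for a schedule. Nesterov momentum is never reversible for $p\ge3$.

\subsection{Couplings and Their Multiplicity}
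\label{sec:definition}

Let $\cL$ be either of two classes. The first contains all smooth losses. The second, the \textit{convex class}, contains the smooth losses with $\mu I\preceq\nabla^2L\preceq\mu'I$ for some $0<\mu\le\mu'$ depending on $L$. A \textit{family} is a continuous map from a compact subset of a Euclidean space into $\cL$. Here losses converge when each derivative converges locally uniformly.

A \textit{coupling} assigns to each $L\in\cL$ a smooth function $\cF_L(\bw,m)$ on $\R^N=\R^{pd}\times\R^{d'}$. The number $d'\ge0$ of auxiliary variables is fixed but arbitrary. We require:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item \textit{Exactness.} A tuple $\bw$ is a cycle of $L$ if and only if $\nabla\cF_L(\bw,m)=0$ for some $m$.
\item \textit{Continuity.} Along each family, $\cF_L$ and $\nabla\cF_L$ are jointly continuous in the parameter and $(\bw,m)$.
\item \textit{Boundedness.} Along each family, the critical points with $\bw$ in a bounded set have bounded $m$.
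\end{enumerate}
We say that the critical point $(\bw,m)$ lies \textit{over} $\bw$. The \textit{multiplicity} of a coupling is the supremum, over all losses, of the number of critical points over a nondegenerate cycle. A coupling is \textit{Morse} if every critical point over a nondegenerate cycle has an invertible Hessian.

In these terms, the edge couplings of \citet{litman} and \citet{regis} are Morse couplings of multiplicity one for $p=2$.

\subsection{The Least Multiplicity}
\label{sec:main}

\paragraph{Main result.} \textit{The following hold for either class $\cL$.}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textit{If $\Gamma$ is reversible, there is a Morse coupling of multiplicity one.}
\item \textit{For every $\Gamma$, there is a Morse coupling of multiplicity two, with one auxiliary variable.}
\item \textit{Let $d\ge2$ and let $\Gamma$ be nonreversible. In any coupling of multiplicity one, all critical groups vanish over every simple nondegenerate cycle of every loss. In particular, the critical point there has a singular Hessian and is neither a local minimum nor a local maximum.}
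\end{enumerate}
Critical groups are recalled in \cref{sec:recap}. Simple nondegenerate cycles exist in both classes (\cref{app:hessians}). So for $d\ge2$, the least multiplicity of a Morse coupling is one if $\Gamma$ is reversible and two otherwise. For heavy ball,
\begin{equation}
\text{least multiplicity}=
\begin{cases}
1,& p=2\text{ or }\beta=1,\\
2,& p\ge3\text{ and }\beta<1.
\end{cases}
\end{equation}

Part (i) is elementary. By Kolmogorov's criterion~\citep[Section~1.5]{kelly}, \cref{eq:loop} gives weights $\pi_t>0$ with $\pi_t\Gamma_{ts}=\pi_s\Gamma_{st}$. The function
\begin{equation}
\sum_t\pi_tL(w_t)+\frac12\sum_{t,s}\pi_t\Gamma_{ts}\,w_t\cdot w_s
\end{equation}
then has gradient $(\pi_tR_t)_t$. This recovers \cref{eq:edge} and, for $\beta=1$, a multiple of the periodic Verlet action. The rest of the paper proves (ii) and (iii).

\section{A Coupling for Every Period}
\label{sec:upper}

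\subsection{One Degenerate Critical Point}

Take a scalar auxiliary variable $m$ and consider
\begin{equation}
\frac{m^3}{3}+(2+m)\|R(\bw)\|^2 .
\label{eq:cubic}
\end{equation}
The derivative in $m$ is $m^2+\|R\|^2$. It vanishes only when $m=0$ and $R=0$, and then the derivative in $\bw$ vanishes too. So \cref{eq:cubic} is a coupling of multiplicity one. Each critical point is an inflection point in $m$, in agreement with (iii).

\subsection{Two Nondegenerate Critical Points}

We now split each inflection point in two, without creating any other critical points. Let $D=\det K$, viewed as a function on $\R^{pd}$. For a smooth weight $\varphi\ge0$, define
\begin{equation}
\alpha=\varphi D^2,\qquad v=\adj(K)^\top(2\varphi\nabla D+D\nabla\varphi),\qquad \tilde\alpha=\alpha-v\cdot R .
\end{equation}
Since $\adj(K)K=DI$, we have $K^\top v=\nabla\alpha$. Writing $v'$ for the Jacobian of $v$, it follows that
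\begin{equation}
\nabla\tilde\alpha=-v'^{\top}R .
\end{equation}
We need a strictly positive weight such that, everywhere,
\begin{equation}
\alpha+\varphi|D|\,\|\adj K\|+\|v\|+\|v'\|\le\tfrac14 .
\label{eq:small}
\end{equation}
To build one, fix a locally finite smooth partition of unity $(\varphi_n)_{n\ge1}$ with compact supports. Let $M_n(L)$ be the maximum of the left side of \cref{eq:small} for the weight $\varphi_n$. That expression is subadditive and positively homogeneous in the weight. Hence
\begin{equation*}
\varphi=\sum_{n\ge1}\frac{2^{-n-2}}{1+M_n(L)}\,\varphi_n
\end{equation*}
satisfies \cref{eq:small}. It depends continuously on $L$. Our coupling is
\begin{equation}
\cF_L(\bw,m)=\frac{m^3}{3}+(2+m)\|R\|^2-m\tilde\alpha^2 .
\label{eq:double}
\end{equation}
Its criticality conditions read
\begin{align}
m^2+\|R\|^2&=\tilde\alpha^2,\label{eq:crit-m}\\
\bigl[(2+m)K+m\tilde\alpha v'\bigr]^\top R&=0.\label{eq:crit-w}
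\end{align}
\Cref{eq:crit-m} gives $|m|,\|R\|\le|\tilde\alpha|$. Then $|\tilde\alpha|\le\alpha+|\tilde\alpha|/4$, so $|\tilde\alpha|\le2\alpha\le1/2$.

If $D=0$, then $\alpha=0$, which forces $R=0$ and $m=0$. If $D\ne0$, the least singular value of $K$ is $|D|/\|\adj K\|$, which is at least $4\alpha$ by \cref{eq:small}. Meanwhile $\|m\tilde\alpha v'\|\le\alpha^2$ and $2+m\ge1$. The matrix in \cref{eq:crit-w} is therefore invertible, and again $R=0$.

Thus the critical points are exactly the points $(\bw,\pm\alpha(\bw))$ with $\bw$ a cycle, and (C1)--(C3) hold. Over a nondegenerate cycle we have $\alpha>0$, and the Hessian is
\begin{equation}
\begin{pmatrix}2\bigl[(2+m)K+m\alpha v'\bigr]^\top K&0\\0&2m\end{pmatrix}.
\end{equation}
The same bounds show that the upper block is positive definite. So one critical point is a nondegenerate minimum and the other is a nondegenerate saddle of index one. This proves (ii).

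\section{The Umbilic}
\label{sec:umbilic}

From now on, $d\ge2$ and $\Gamma$ is nonreversible. Fix a simple cycle $\bw$ of some loss in $\cL$. We construct losses whose cycles near $\bw$ are the solutions $z\in\CC$ of
\begin{equation}
\bar z^2+az+b=0,\qquad (a,b)\in\CC^2 .
\label{eq:umbilic}
\end{equation}
For real $a$, the left side is a gradient, that of the elliptic umbilic. Nonreversibility will supply the imaginary part of $a$.

\subsection{Reduction to One Point of the Cycle}
\label{sec:reduction}

Write nearby tuples as $\bw+\by$. Without leaving $\cL$ or changing the gradients $\nabla L(w_t)$, we can make the loss quadratic near each $w_t$, with any positive definite Hessian (\cref{app:hessians}).

For $t\ne0$, take the Hessian to be $P_t^{-1}$, with $P_t$ small and positive definite. The equations $R_t=0$ for $t\ne0$ become $y_t=-P_t\sum_s\Gamma_{ts}y_s$. A Neumann series solves them uniquely in terms of $y_0$. The remaining equation is
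\begin{equation}
\nabla L(w_0+y_0)-\nabla L(w_0)+S(P)\,y_0=0,
\label{eq:reduced}
\end{equation}
with the Schur complement
\begin{equation}
S(P)=\Gamma_{00}I+\sum_{n\ge1}(-1)^n\sum_{t_1,\dots,t_n\ne0}\Gamma_{0t_1}\Gamma_{t_1t_2}\cdots\Gamma_{t_n0}\;P_{t_1}\cdots P_{t_n}.
\label{eq:schur}
\end{equation}
A cycle is nondegenerate exactly when the corresponding solution of \cref{eq:reduced} is.

Split $y_0=(z,y_\perp)\in\CC\times\R^{d-2}$, and let $J(z,y_\perp)=(iz,0)$. Because the $P_t$ need not commute, $S(P)$ need not be symmetric. We show in \cref{app:skew} that, after relabeling the indices, there is a continuous path $P^\nu$, defined for real $\nu$ near zero, with
\begin{equation}
S(P^\nu)=S_\nu+\nu J,\qquad S_\nu\text{ symmetric and negative definite}.
\label{eq:skew}
\end{equation}

Fix a small $\kappa>0$ and set $\nu=\kappa\im a$. Near $w_t$ for $t\ne0$, let $L_{a,b}$ be quadratic with Hessian $(P_t^\nu)^{-1}$. Near $w_0$, let it equal, up to a constant,
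\begin{equation}
\nabla L(w_0)\cdot y_0-\tfrac12y_0^\top S_\nu y_0+\kappa\Bigl(\tfrac13\re z^3+\tfrac12(\re a)|z|^2+\re(\bar bz)+\tfrac12\|y_\perp\|^2\Bigr).
\end{equation}
To define these losses globally, start from one that is quadratic near the cycle, with Hessians $-S_0$ and $(P_t^0)^{-1}$. Then add the remaining terms using fixed cutoffs. Those terms are $C^2$-small when $\kappa$, $a$ and $b$ are small, so we obtain a family in $\cL$.

The gradient of $\frac13\re z^3$ is $\bar z^2$. Therefore \cref{eq:reduced} becomes exactly
\begin{equation}
\kappa\,(\bar z^2+az+b,\;y_\perp)=0 .
\end{equation}
For small $(a,b)$, every solution of \cref{eq:umbilic} is small. These solutions thus correspond continuously and bijectively to the cycles of $L_{a,b}$ in a fixed ball around $\bw$. When $b=0$, the solution $z=0$ is $\bw$ itself.

The Jacobian determinant of \cref{eq:umbilic} is $|a|^2-4|z|^2$. We call a solution \textit{inner} if $2|z|<|a|$ and \textit{outer} if $2|z|>|a|$. These are the nondegenerate ones.

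\subsection{A Solid Torus of Parameters}
\label{sec:torus}

Let $\Delta=\{\lambda\in\R^3:\lambda_k\ge0,\ \sum_k\lambda_k=1\}$ and $\TT=(\R/2\pi\mathbb Z)\times\Delta$. Indices $k\in\{1,2,3\}$ are cyclic. For a small $\varepsilon>0$ and $(\theta,\lambda)\in\TT$, set
\begin{gather}
u_k=-\varepsilon\exp\Bigl(i\theta+\frac{2\pi ik}{3}+\frac{\pi i}{3}(\lambda_{k+2}-\lambda_{k+1})\Bigr),\qquad
a=2\varepsilon e^{-3i\theta},\qquad b=-\sum_k\bar u_k^2,\\
z_\circ=u_1+u_2+u_3,\qquad z_k=u_k-u_{k+1}-u_{k+2}.
\end{gather}
From $u_1u_2u_3=-\varepsilon^3e^{3i\theta}$ we get $2\bar u_{k+1}\bar u_{k+2}=-au_k$. Expanding the square shows that $z_\circ,z_1,z_2,z_3$ all solve \cref{eq:umbilic}.

The angle from $u_{k+1}$ to $u_{k+2}$ is $\pi(1-\lambda_k)$. The half-angle identities for a triangle with angles $\pi\lambda_k$ then give
\begin{align}
|z_\circ|^2&=\varepsilon^2\Bigl(1-8\sin\tfrac{\pi\lambda_1}{2}\sin\tfrac{\pi\lambda_2}{2}\sin\tfrac{\pi\lambda_3}{2}\Bigr),\\
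|z_k|^2&=\varepsilon^2\Bigl(1+8\sin\tfrac{\pi\lambda_k}{2}\cos\tfrac{\pi\lambda_{k+1}}{2}\cos\tfrac{\pi\lambda_{k+2}}{2}\Bigr).
\end{align}
We will use three facts.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item The solution $z_k$ is outer whenever $\lambda_k>0$. In the interior of $\TT$ there are exactly four solutions, and $z_\circ$ is inner.
\item Each parameter $(a,b)$ coming from $\partial\TT$ is a limit of parameters with only outer solutions.
\item The map $\rho(\theta,\lambda_1,\lambda_2,\lambda_3)=(\theta+2\pi/3,\lambda_2,\lambda_3,\lambda_1)$ preserves $a$, $b$ and $z_\circ$, and $z_k\circ\rho=z_{k+1}$.
\end{enumerate}
For (T1), the $z_k$ are distinct in the interior because the $u_k$ are. There are no further solutions: conjugating \cref{eq:umbilic} gives $\bar z=-(z^2+\bar b)/\bar a$, and substituting gives a quartic in $z$.

For (T2), the map $z\mapsto\bar z^2+az$ is injective on the disc $|z|\le\varepsilon$, since distinct points of the disc satisfy $|z+z'|<|a|$. On $\partial\TT$ we have $|z_\circ|=\varepsilon$. By invariance of domain, the image $-b$ of $z_\circ$ is not interior to the image of the disc. So an arbitrarily small change in $b$ leaves no solution in the disc.

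Finally, (T3) follows from $u_k\circ\rho=u_{k+1}$.

\section{Critical Groups of a Coupling}
\label{sec:morse}

\subsection{Recap of Morse Theory}
\label{sec:recap}

Let $\sH_*$ denote singular homology over an arbitrary fixed field. We call an inclusion an \textit{equivalence} if it induces an isomorphism on $\sH_*$. For a smooth function $G$ on $\R^N$, write $G^c=\{G\le c\}$. The \textit{critical groups} of an isolated critical point $x$ with value $c$ are
\begin{equation}
C_q(G,x)=\sH_q(G^c,G^c\setminus\{x\}).
\end{equation}
They depend only on $G$ near $x$. We call their total dimension the \textit{rank} of $x$. The rank is one if $x$ is nondegenerate, a local minimum, or a local maximum.

For proper $G$, we use the following standard facts~\citep[Chapter~I, Theorems~3.2 and~4.2]{chang}.
\begin{enumerate}[label=(M\arabic*),itemsep=0pt]
\item If $(c,c']$ contains no critical value and level $c$ has finitely many critical points, then $G^c\subset G^{c'}$ is an equivalence.
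\item If $c'<c$, the interval $[c',c)$ contains no critical value, and level $c$ has finitely many critical points $x$, then inclusions induce $\sH_*(G^c,G^{c'})\cong\bigoplus_xC_*(G,x)$.
\end{enumerate}

We also need a consequence of excision. Let $\psi_1,\dots,\psi_n\ge0$ be smooth with disjoint compact supports. For a set of indices $I$, let $X_I=\{G-\sum_{k\in I}\psi_k\le c\}$. Then inclusions induce
\begin{equation}
\bigoplus_{k\in I}\sH_*(X_{\{k\}},X_\emptyset)\cong\sH_*(X_I,X_\emptyset).
\label{eq:split}
\end{equation}
Indeed, the sets agree away from the supports, so we may excise the complement of disjoint neighborhoods of the supports.

\subsection{Windows}
\label{sec:windows}

A coupling may behave badly at infinity, so we localize it. Take a family $L_\xi$ and an open ball in $\R^{pd}$ with no cycle of $L_0$ on its boundary. Let $O$ be the product of this ball with a large open ball in $\R^{d'}$. By (C1) and (C3), the critical points in $O$ are exactly those over the cycles in the ball, and $\nabla\cF_{L_0}\ne0$ on $\partial O$.

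Fix any $c_*\in\R$. In \cref{app:window} we construct an interval $W=[c_-,c_+]$ with $c_*$ in its interior, called the \textit{window}, and smooth functions $G_\xi$ for $\xi$ near zero. They tend to $+\infty$ at infinity. The differences $G_\xi-G_0$ are compactly supported and $C^1$-continuous in $\xi$. Moreover,
\begin{equation}
G_\xi=\cF_{L_\xi}\text{ on }O,\qquad\text{every critical point of $G_\xi$ with value in $W$ lies in }O .
\end{equation}
We say that a critical point is \textit{in the window} if its value is.

Let $\cG$ be a small open $C^1$ ball around $G_0$ among its smooth compactly supported perturbations. The same appendix gives fixed compact manifolds $Y\subset Z$ with the following properties.
\begin{enumerate}[label=(W\arabic*),itemsep=0pt]
\item For $G\in\cG$, the values $c_\pm$ are regular, and $Y\subset G^{c_-}$ and $G^{c_+}\subset Z$ are equivalences.
\item The pairs $(G,c)\in\cG\times W$ with $c$ regular for $G$ form an open set. On it, the dimensions of the groups $\sH_q(G^c,Y)$ are locally constant. So is the image of $\sH_*(G^c,Y)$ in the fixed finite-dimensional space $\sV\coloneqq\sH_*(Z,Y)$.
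\item If $G'\le G$ in $\cG$, and $c\in W$ is regular for every function on the segment between them, then $G^c\subset G'^{\,c}$ is an equivalence.
\end{enumerate}

\subsection{Continuation and Folds}
\label{sec:folds}

For the rest of the proof, $\cF$ is a coupling of multiplicity one. Each nondegenerate cycle then has a single isolated critical point over it, and we speak of the groups and rank of the cycle.

\paragraph{Continuation.} \textit{When a nondegenerate cycle moves continuously in a family, its critical point moves continuously and its groups are constant.}

By the implicit function theorem, a small ball contains just one cycle for nearby parameters. The critical point over it is continuous by (C2), (C3) and uniqueness. In a window around its value, (M1), (M2) and (W1) identify its groups with $\sV$.

\paragraph{Change of sign.} \textit{Replacing $\cF$ by $-\cF$ replaces $\dim C_q$ by $\dim C_{N-q}$.}

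In the same window, $G^{-1}(W)$ is a compact oriented $N$-manifold. The groups for $G$ and $-G$ are its homology relative to the two parts $G^{-1}(c_\mp)$ of its boundary. The claim is Poincar\'e--Lefschetz duality~\citep[Theorem~3.43]{hatcher}.

\paragraph{Folds.} \textit{Suppose that a closed ball contains no cycle for $\xi<0$, only its center for $\xi=0$, and exactly two continuous branches of nondegenerate cycles for $\xi>0$. Then the groups of one branch are those of the other, shifted up by one degree.}

We may assume that one branch has nonzero groups. Center a window at a limit point of its critical values as $\xi\downarrow0$. Negative $\xi$ shows that $\sV=0$. Now take a small $\xi>0$ at which this branch is in the window. By (M1) and (M2), the other branch must be in the window too, at a different level. For $c$ between the two levels, the exact sequence of a triple gives
\begin{equation*}
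\sH_{q+1}(G_\xi^{c_+},G_\xi^c)\cong\sH_q(G_\xi^c,Y),
\end{equation*}
which is the claim.

\paragraph{Independence of the loss.} \textit{A simple tuple $\bw$ has the same rank for all losses in $\cL$ of which it is a nondegenerate cycle.}

The reason is that any two such losses can be connected by continuations and folds. The details are in \cref{app:rank}.

\section{The Obstruction}
\label{sec:obstruction}

Suppose that (iii) fails, so some simple nondegenerate cycle $\bw$ has rank $r>0$. We apply the coupling to the umbilic family at $\bw$.

The plan is as follows. The inner critical point must cancel against an outer one, and near each side of $\Delta$ the choice is forced. This makes the signed number of three-way ties in a slice of $\TT$ equal to $\pm1$. But at a tie, the fixed space $\sV$ tells the three outer points apart, which makes that number divisible by three.

\subsection{Inner and Outer Points}

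For small $\varepsilon_0$, each of the sets
\begin{equation}
\{(a,z):2|z|<|a|<\varepsilon_0\},\qquad\{(a,z):|a|<2|z|<\varepsilon_0\}
\label{eq:two-sets}
\end{equation}
is connected, and $b$ is determined by $(a,z)$. So all inner points have the same groups, and so do all outer points. The inner points include $\bw$ itself, so they have rank $r$ by independence of the loss.

For a fixed real $a>0$ and $b=a^2/4-\xi$, the solutions near $-a/2$ are real and satisfy $(z+a/2)^2=\xi$. This is a fold between an inner and an outer point. Replacing $\cF$ by $-\cF$ if necessary, we get
\begin{equation}
C_{q+1}(\text{outer})\cong C_q(\text{inner})\qquad\text{for all }q.
\end{equation}
Let $j$ be the least degree with $C_j(\text{inner})\ne0$, and let $\ell$ be the dimension of that group. Outer points have rank $r$, and their groups vanish in all degrees $q\le j$.

Now localize at $(a,b)=0$. Center the window at a limit point of the critical values over $\bw$ for $L_{a,0}$ as $a\to0$. Shrink $\varepsilon_0$ so that the window is valid on both sets in \cref{eq:two-sets}.

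Critical values are continuous on these sets and never equal $c_\pm$. So all inner points are in the window, and either all or none of the outer points are. Suppose none are. A small parameter $(0,b)$ with $b\ne0$ has only outer solutions, which gives $\sV=0$. A parameter from the interior of $\TT$ gives $\dim\sV=r$. Hence the outer points are in the window too. The parameter $(0,b)$ now shows that
\begin{equation}
\sH_j(Z,Y)=0 .
\label{eq:Vj}
\end{equation}

Fix $\varepsilon$ much smaller than $\varepsilon_0$. For $\sigma\in\TT$, let $G_\sigma\in\cG$ be the localized function at the corresponding $(a,b)$. By (T3), $G_{\rho\sigma}=G_\sigma$.

\subsection{The Cancellation Level}
\label{sec:level}

Call $G\in\cG$ a \textit{four-point function} if it has exactly four critical points in the window: a point $x_\circ$ with the inner groups, and points $x_1,x_2,x_3$ with the outer groups. Write $f_\circ,f_1,f_2,f_3$ for their values. By (T1), $G_\sigma$ is a four-point function for interior $\sigma$, with $x_k$ over $z_k$.

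Outer points contribute nothing in degrees $q\le j$. So (M1), (M2) and the exact sequence of a triple give
\begin{equation}
\begin{gathered}
\sH_j(G^c,Y)=0\quad(c<f_\circ),\qquad \sH_j(G^{f_\circ},Y)\xrightarrow{\ \cong\ }C_j(G,x_\circ),\\
\sH_j(G^{f_\circ},Y)\to\sH_j(G^c,Y)\text{ is onto}\quad(f_\circ\le c\le c_+).
\end{gathered}
\label{eq:birth}
\end{equation}
Thus $\dim\sH_j(G^c,Y)$ equals $\ell$ at and just above $f_\circ$, and it is nonincreasing from there. It ends at zero by \cref{eq:Vj}. Let $\tau(G)$ be the first level at which it drops. Then
\begin{equation}
\tau(G)\in\{f_1,f_2,f_3\},\qquad\tau(G)>f_\circ .
\label{eq:tau}
\end{equation}
A regular level $c$ has $\dim\sH_j(G^c,Y)=\ell$ exactly when $f_\circ<c<\tau(G)$. By (W2), $\tau$ is therefore $C^1$-continuous on four-point functions.

We probe $\tau$ by lowering critical values. A \textit{push} of depth $s>0$ at an isolated critical point $x$ of $G$ is a smooth function $\psi\ge0$ such that:
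\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $\psi=s$ near $x$, and its support is compact and contains no other critical point;
\item $\|\nabla\psi\|<\|\nabla G\|$ on the support of $\nabla\psi$, and $G-\psi\in\cG$.
\end{itemize}
Small multiples of cutoff functions are pushes. Subtracting a push lowers one critical value by $s$ and preserves all critical points and groups. By (W1), no critical value enters or leaves the window.

Let $\psi$ and $\psi'$ be sums of pushes at outer points, with disjoint supports. Suppose that $G$, $G-\psi$, $G-\psi'$ and $G-\psi-\psi'$ are four-point functions. We claim that
\begin{equation}
\tau(G-\psi-\psi')=\min\{\tau(G-\psi),\tau(G-\psi')\}\le\tau(G).
\label{eq:min}
\end{equation}
To prove this, let $G'$ be any of the three lowered functions, and let $f_\circ<c\le c_+$. Since $G'=G$ near $x_\circ$, \cref{eq:birth} shows that $\sH_j(G^{f_\circ},Y)\to\sH_j(G'^{\,f_\circ},Y)$ is an isomorphism. It follows that
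\begin{equation*}
\sH_j(G^c,Y)\to\sH_j(G'^{\,c},Y)
\end{equation*}
is onto. Its kernel is the image of the boundary map from $\sH_{j+1}(G'^{\,c},G^c)$. By \cref{eq:split}, the kernel for $\psi+\psi'$ is the sum of the kernels for $\psi$ and $\psi'$. So the dimension is $\ell$ for $G-\psi-\psi'$ exactly when it is $\ell$ for both $G-\psi$ and $G-\psi'$. In that case it is also $\ell$ for $G$. This proves \cref{eq:min}.

\subsection{Covering the Torus}
\label{sec:cover}

Say that $x_k$ \textit{cancels} for a four-point function $G$ if $\tau(G)=f_k$ and
\begin{equation}
\tau(G-\psi)=f_k-s\qquad\text{for every push $\psi$ at $x_k$, where $s$ is its depth}.
\label{eq:cancel}
\end{equation}
We claim that some $x_k$ always cancels.

First suppose that $f_1,f_2,f_3$ are distinct, and let $\tau(G)=f_k$. Given $\psi$, let $\psi'$ be a sum of pushes at the other two outer points, with all three supports disjoint. For small $u>0$, continuity and \cref{eq:tau} give $\tau(G-u\psi')=f_k$. Then \cref{eq:min} gives
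\begin{equation*}
\tau(G-\psi-u\psi')=\tau(G-\psi).
\end{equation*}
The left side is one of three critical values, and two of them vary strictly with $u$. The right side does not depend on $u$. So it equals the third value, $f_k-s$.

In general, small pushes give functions $G_n\to G$ with the same critical points and distinct outer values. Along a subsequence, the same $x_k$ cancels. A push for $G$ is a push for $G_n$ when $n$ is large, so continuity of $\tau$ proves the claim.

Let $A_k$ be the closure in $\TT$ of the set of interior $\sigma$ at which $x_k$ cancels for $G_\sigma$. These sets satisfy
\begin{equation}
A_1\cup A_2\cup A_3=\TT,\qquad\rho^{-1}A_k=A_{k+1},\qquad A_k\cap\partial\TT\subset\{\lambda_k=0\}.
\label{eq:cover}
\end{equation}
We have just proved the first property, and the second follows from (T3).

For the third, take $\sigma^*\in\partial\TT$ with $\lambda_k>0$. The cycle $z_k$ is still nondegenerate there. Fix a push $\psi$ at $x_k$ for $G_{\sigma^*}$, of depth $s$. As $\sigma\to\sigma^*$, the critical points of $G_\sigma$ in its support tend to $x_k(\sigma^*)$. They lie over cycles near a nondegenerate one, so the only such point is $x_k(\sigma)$. Hence $\psi$ remains a push for nearby $\sigma$. If $x_k$ cancels at a nearby interior point, \cref{eq:tau,eq:cancel} give
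\begin{equation}
\tau(G_\sigma)-f_\circ>s .
\label{eq:gap}
\end{equation}
On the other hand, (T2) and (W2) give $\sH_j(G_{\sigma^*}^c,Y)=0$ for every regular $c\in W$. By Sard's theorem, we can choose finitely many regular values meeting every open subinterval of $W$ of length $s$. For nearby $\sigma$, these values remain regular and the groups remain zero. So none of them lies in $(f_\circ,\tau(G_\sigma))$. This contradicts \cref{eq:gap}, and therefore $\sigma^*\notin A_k$.

\subsection{Three-Way Ties}
\label{sec:ties}

Let $E=A_1\cap A_2\cap A_3$. By \cref{eq:cover}, it is a compact $\rho$-invariant subset of the interior of $\TT$. By continuity, $f_1=f_2=f_3=\tau>f_\circ$ on $E$. We claim that $E$ splits into disjoint compact sets
\begin{equation}
E=E_1\sqcup E_2\sqcup E_3,\qquad\rho E_k=E_{k+1}.
\label{eq:three}
\end{equation}

Fix $\sigma\in E$ and write $G=G_\sigma$. Choose small pushes $\psi_k$ at the three points $x_k$, with disjoint supports and a common depth $s$. We require $\psi_k\le s$ and $2s<\tau-f_\circ$. Define
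\begin{equation}
X_I=\Bigl\{G-\sum_{k\in I}\psi_k\le\tau-\frac s2\Bigr\},\qquad
U_k(\sigma)=\text{image of }\sH_*(X_{\{k+1,k+2\}},Y)\text{ in }\sV .
\end{equation}

The subspaces $U_k$ do not depend on the pushes. Two choices can be scaled down and then joined by a segment, and the level $\tau-s/2$ stays regular throughout, so (W2) applies. As in \cref{sec:cover}, the same pushes work at nearby points of $E$. Hence each $U_k$ is locally constant on $E$. By (T3), $U_k\circ\rho=U_{k+1}$.

We now show that $U_1,U_2,U_3$ are not all equal. Put $c=\tau-2s$ and consider
\begin{equation*}
G^c\subset(G-\psi_k)^c\subset X_\emptyset .
\end{equation*}
The first inclusion is an equivalence by (W3), and the composite is one by (M1). So the second is one too. Applying (M1) and (M2) to $G-\psi_k$, we find that $\sH_*(X_{\{k\}},X_\emptyset)$ has dimension $r$.

The space $\sH_*(X_\emptyset,Y)$ also has dimension $r$, since only $x_\circ$ contributes to it. After all three pushes, no critical value in $W$ exceeds $\tau-s$. So $\sH_*(X_{\{1,2,3\}},Y)\cong\sV$. By \cref{eq:split}, the triple $(X_{\{1,2,3\}},X_\emptyset,Y)$ gives an exact sequence
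\begin{equation}
\sV\xrightarrow{\ (\Phi_1,\Phi_2,\Phi_3)\ }\bigoplus_{k=1}^3\sH_*(X_{\{k\}},X_\emptyset)\longrightarrow\sH_{*-1}(X_\emptyset,Y).
\end{equation}
The first map has rank at least $3r-r=2r$.

\Cref{eq:split} also identifies the $k$th summand with $\sH_*(X_{\{1,2,3\}},X_{\{k+1,k+2\}})$. By exactness, $U_k=\ker\Phi_k$. If the three kernels were equal, the first map would have the same rank as $\Phi_1$, which is at most $r$. This is impossible because $r>0$.

The locally constant map $\sigma\mapsto(U_1,U_2,U_3)$ takes finitely many values on $E$. Since three is prime, cyclic shifts act freely on triples that are not constant. Choose one triple from each orbit, and let $E_1$ be the preimage of the chosen triples. This gives \cref{eq:three}.

\subsection{Counting Modulo Three}

Give $\TT$ its product metric, which $\rho$ preserves. With $\omega=e^{2\pi i/3}$, define
\begin{equation}
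h(\sigma)=\sum_{k=1}^3\omega^k\dist(\sigma,A_k).
\end{equation}
A real combination of $\omega,\omega^2,\omega^3$ vanishes exactly when its coefficients are equal. At least one distance is zero, so the zero set of $h$ is $E$. Also, $h\circ\rho=\omega^{-1}h$.

We compute the Brouwer degree of $h(\theta,\cdot):\Delta\to\CC$ at zero in two ways.

At a boundary point, \cref{eq:cover} gives an index $k$ with $\dist(\sigma,A_k)=\lambda_k=0$. Neither the vector of distances nor $\lambda$ is zero there, and both are nonnegative. So no convex combination of them has three equal entries. The straight homotopy from $h(\theta,\cdot)$ to $\lambda\mapsto\sum_k\omega^k\lambda_k$ therefore has no zeros on $\partial\Delta$. The latter map is an affine bijection onto a triangle around the origin. Hence the degree is $\pm1$.

Next, use \cref{eq:three} to choose open neighborhoods $O_k$ of $E_k$ with $\rho O_k=O_{k+1}$, whose closures are disjoint and lie in the interior of $\TT$. Let $n_k$ be the degree of $h(\theta,\cdot)$ on the slice of $O_k$ at $\theta$. Since $h$ has no zeros on $\partial O_k$, homotopy invariance shows that $n_k$ does not depend on $\theta$. Both the cyclic shift of $\Delta$ and multiplication by $\omega^{-1}$ preserve orientation, so $n_1=n_2=n_3$. Additivity of the degree gives
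\begin{equation}
\pm1=n_1+n_2+n_3=3n_1 .
\end{equation}
This contradiction shows that $r=0$, and proves (iii).

\section{Conclusion}
\label{sec:conclusion}

Cycles of every period have a variational description with nondegenerate critical points. In dimension at least two, a one-to-one description exists only in the reversible cases. For heavy ball, these are the cases covered by the edge coupling and the Verlet action. Otherwise the least multiplicity is two.

The lower bound concerns functionals that remain valid through bifurcations, as the edge coupling does. The matching construction is not a sum over time steps, and the inertia of its Hessian says nothing about stability.

\paragraph{Future work.} The condition $d\ge2$ is necessary for gradient descent (\cref{app:one-d}). We have not settled the case $d=1$ with momentum.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

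\section{Worked Examples}
\label{app:examples}

Three examples show why the lower bound needs exactness, boundedness, and $d\ge2$.

\subsection{Least Squares}

The function $\|R(\bw)\|^2$ satisfies (C2) and (C3). Every cycle is a critical point, and every nondegenerate cycle is a nondegenerate minimum. But any point with $K^\top R=0$ is critical, whether or not $R=0$. By (iii), these extra critical points cannot all be removed while the other properties are kept.

\subsection{Adjoint Variables}

Following \citet{bateman}, take $m\in\R^{pd}$ and the function $m\cdot R(\bw)$. Its critical points satisfy $R=0$ and $K^\top m=0$, so (C1) and (C2) hold. Over a nondegenerate cycle there is one critical point, with the invertible Hessian
\begin{equation*}
\begin{pmatrix}0&K^\top\\K&0\end{pmatrix}.
\end{equation*}
Over a degenerate cycle, however, the critical set is a nonzero linear space. So (C3) fails precisely at the degenerate cycles.

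\subsection{Gradient Descent in One Dimension}
\label{app:one-d}

Let $d=1$ and $T(w)=w-\eta L'(w)$. Consider
\begin{equation}
\int_0^{w_0}\bigl(T^p(v)-v\bigr)\,dv+\frac12\sum_{t=1}^{p-1}\bigl(w_t-T^t(w_0)\bigr)^2 .
\end{equation}
The variables separate in the coordinates $w_0$ and $w_t-T^t(w_0)$. The critical points are exactly the cycles, and they are nondegenerate exactly when $(T^p)'(w_0)\ne1$. This is a Morse coupling of multiplicity one for every $p$, although $\Gamma$ is nonreversible for $p\ge3$. So asymmetry of the cycle equation alone cannot prove (iii).

\section{Nesterov Momentum}
\label{app:nesterov}

As in \citet{regis}, we use the look-ahead points $\theta_t$. The update is
\begin{equation}
w_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad\theta_{t+1}=w_{t+1}+\beta(w_{t+1}-w_t).
\end{equation}
With $\gamma=\beta/(1+\beta)$, the second equation says $w_{t+1}=(1-\gamma)\theta_{t+1}+\gamma w_t$. Its unique $p$-periodic solution is
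\begin{equation}
w_{t+1}=\sum_s\Pi_{ts}\theta_s,\qquad\Pi_{t,t+1-n}=\frac{(1-\gamma)\gamma^n}{1-\gamma^p}\quad(0\le n<p).
\end{equation}
The first equation then becomes \cref{eq:residual} in the variables $\theta_t$, with $\Gamma=(\Pi-I)/\eta$. The matrix $\Pi$ is stochastic and $\Pi_{t,t+1}>0$, so $\Gamma$ has the required signs.

For $p\ge3$ we have $\Gamma_{t,t-1}=\gamma^2\Gamma_{t,t+1}$. The two weights of the loop $0,1,\dots,p-1$ differ by the factor $\gamma^{2p}<1$. So $\Gamma$ is nonreversible for every $\beta\ge0$, including $\beta=1$.

\section{Deferred Proofs}

\subsection{Prescribing Hessians Along a Cycle}
\label{app:hessians}

We first make a loss quadratic near a point, with a prescribed Hessian $H$, while keeping its gradient at that point. The change is confined to a small ball. In the class of all smooth losses, a cutoff does this for any symmetric $H$.

In the convex class, let $H\succ0$. Translate the point to the origin and subtract an affine function, so that $L(0)=0$ and $\nabla L(0)=0$. Then $L>0$ on the boundary of the ball. Choose a smooth even function $\phi$ with $\phi(0)>0$, with $\phi''>0$, and with $\phi''=1$ near zero. Take $\phi(0)$ and $\int\phi''$ so small that
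\begin{equation*}
Q(y)\coloneqq\phi(\|H^{1/2}y\|)<L(y)\qquad\text{on the boundary of the ball}.
\end{equation*}
The Hessian of $Q$ is positive definite everywhere and equals $H$ near zero. Inside the ball, replace $L$ by the smoothed maximum
\begin{equation*}
\frac{L+Q}{2}+\vartheta\Bigl(\frac{L-Q}{2}\Bigr),
\end{equation*}
where $\vartheta$ is smooth, convex, and equal to $|\cdot|$ outside a small interval around zero. The result equals $Q$ near the origin and $L$ near the boundary. Its Hessian dominates a convex combination of $\nabla^2L$ and $\nabla^2Q$. After restoring the affine function, we have the required loss.

Next, we show that the convex class contains a loss with a simple nondegenerate cycle. Order the indices as $t_1,\dots,t_p$, choosing $t_k$ among the unused indices $t$ to maximize
\begin{equation*}
(-\Gamma_{tt_1},\dots,-\Gamma_{tt_{k-1}})
\end{equation*}
lexicographically. Set $w_{t_k}=\delta^k\in\R$ and $g_t=-\sum_s\Gamma_{ts}w_s$.

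Let $k<l$. In the columns $t_1,\dots,t_{k-1}$, row $t_k$ of $-\Gamma$ is lexicographically at least row $t_l$. In column $t_k$ it is strictly larger, by the signs of $\Gamma$. So for small $\delta>0$, we have both $w_{t_k}>w_{t_l}$ and $g_{t_k}>g_{t_l}$.

These strictly increasing data are interpolated by the derivative of a smooth function whose second derivative lies between positive constants. Add half the squared norm of the other $d-1$ coordinates. This gives a simple cycle in the convex class. Prescribing large Hessians along it makes $K$ invertible.

\subsection{The Skew Part of the Schur Complement}
\label{app:skew}

We prove \cref{eq:skew}. Take a shortest loop violating \cref{eq:loop}, and relabel it as $0,1,\dots,n-1$. Necessarily $n\ge3$. Let $\gamma_+\ne\gamma_-$ be its forward and backward weights, oriented so that $\gamma_+\ne0$.

The loop has no chords. Suppose that $\Gamma_{st}\ne0$ for two nonadjacent vertices on it. The step from $s$ to $t$, followed by the forward path back to $s$, is a shorter loop of nonzero weight. It satisfies \cref{eq:loop}, so $\Gamma_{ts}\ne0$ too. Multiply the identities for the two shorter loops cut out by the chord, and cancel $\Gamma_{st}\Gamma_{ts}$. This gives $\gamma_+=\gamma_-$, a contradiction.

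First let $d=2$, and write the skew part of $S(P)$ as $\nu(P)J$. Choose symmetric matrices $B,B'$ that do not commute. Put $P_1=s_1B$, $P_2=s_2B'$, and $P_t=s_tI$ for the other indices. Since there are no chords, the coefficient of $s_1\cdots s_{n-1}$ in \cref{eq:schur} is
\begin{equation*}
(-1)^{n-1}(\gamma_+BB'+\gamma_-B'B).
\end{equation*}
Its skew part is nonzero. So the analytic function $\nu$ is not identically zero near the origin. It is therefore nonzero at some arbitrarily small positive definite tuple $P$.

Let $\Xi=\operatorname{diag}(1,-1)$, and consider the positive definite tuples
\begin{equation*}
P(u)=\tfrac{1+u}{2}P+\tfrac{1-u}{2}\,\Xi P\Xi,\qquad-1\le u\le1 .
\end{equation*}
Conjugation by $\Xi$ reverses $J$. Hence $u\mapsto\nu(P(u))$ is odd, analytic, and not identically zero. Its leading term has odd degree, so it is a homeomorphism near zero. Its inverse gives the path $P^\nu$.

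The symmetric part of $S(P^\nu)$ is close to $\Gamma_{00}I$, so it is negative definite. For $d>2$, extend each $P_t$ by a small positive multiple of $I_{d-2}$. This adds only a negative scalar block to $S$.

\subsection{Construction of Windows}
\label{app:window}

Choose a bounded open set $O'\supset\overline O$ such that $\nabla\cF_{L_0}\ne0$ on $\overline{O'}\setminus O$. Let $\chi$ be a compactly supported cutoff equal to one near $\overline{O'}$. Let $\zeta$ be smooth, zero on $\overline O$, and one near the complement of $O'$. Define
\begin{equation}
G_\xi(x)=\chi(x)\cF_{L_\xi}(x)+(1-\chi(x))\|x\|^2+e\,\zeta(x).
\end{equation}
For small $e$, the function $G_0$ has no critical points on $\overline{O'}\setminus O$. Outside $O'$, changing $e$ only translates its critical values. By Sard's theorem, we can choose $e$ so that $c_*$ is not among them.

The critical points outside $O$ form a compact set, so their values avoid an interval $W$ around $c_*$. Choose its endpoints to be regular values of $G_0$. Since $G_0$ is proper, both properties persist under $C^1$-small perturbations. In particular, they hold for $G_\xi$ when $\xi$ is small.

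Now let $G$ be a compactly supported perturbation of $G_0$, and let $c$ be a regular value. Choose $\delta>0$ so that $[c-3\delta,c+3\delta]$ contains no critical value. For $(G',c')$ close to $(G,c)$, the function $G'$ has no critical value in $[c'-2\delta,c']$, and
\begin{equation}
G'^{\,c'-2\delta}\subset G^{c-\delta}\subset G'^{\,c'}\subset G^{c+\delta}.
\label{eq:sandwich}
\end{equation}
By (M1), both composites of two consecutive inclusions are equivalences. Hence all three inclusions are equivalences.

Apply this to $G_0$ at $c_\pm$, with a common margin $\delta_0$. Set $Y=G_0^{c_--\delta_0}$ and $Z=G_0^{c_++\delta_0}$. Taking $\cG$ small enough gives (W1).

For a general regular pair $(G,c)\in\cG\times W$, take $\delta$ so small that $Y\subset G^{c-\delta}$ and $G^{c+\delta}\subset Z$. Then \cref{eq:sandwich} gives (W2). If two functions near $G$ have nested sublevel sets at level $c$, both sets include into $G^{c+\delta}$ by equivalences. The inclusion between them is then an equivalence too. Subdividing the segment gives (W3).

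\subsection{The Rank Does Not Depend on the Loss}
\label{app:rank}

The losses in $\cL$ that have $\bw$ as a cycle form a convex set. By \cref{app:hessians}, their Hessian tuples $(H_t)_t$ fill an open convex set $\mathcal H$. It consists of all symmetric tuples or all positive definite tuples, according to the class.

The determinant of $K$ is a nonzero polynomial on $\mathcal H$. If it does not vanish on the segment between two Hessian tuples, continuation shows that the corresponding losses give the same rank. So the rank is a well-defined, locally constant function on $\{\det K\ne0\}$.

Consider two such tuples that differ by a rank-one change in one Hessian. Along the segment between them, the Jacobian has the form $K+\mu\,\bu\bu^\top$, with $\bu$ supported in one block. We have
\begin{equation*}
\det(K+\mu\,\bu\bu^\top)=(1+\mu\,\bu^\top K^{-1}\bu)\det K .
\end{equation*}
Suppose that this vanishes at a point $\mu_0$ of the segment, which is then unique. Choose a loss that is quadratic near the cycle, with the Hessians at $\mu_0$. Put $v=\bu\cdot\by$. Near the one point of the cycle involved, use a cutoff to add
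\begin{equation*}
\kappa\bigl(\tfrac13v^3+\tfrac12b_1v^2+b_0v\bigr),
\end{equation*}
with $\kappa>0$ small enough to stay in $\cL$. The cycle equation near $\bw$ becomes
\begin{equation*}
K\by+\bigl(\mu_0v+\kappa(v^2+b_1v+b_0)\bigr)\bu=0 .
\end{equation*}
Since $\mu_0\,\bu^\top K^{-1}\bu=-1$, it is equivalent to
\begin{equation}
v^2+b_1v+b_0=0,\qquad\by=-\mu_0vK^{-1}\bu .
\end{equation}
The Jacobian at a solution has $\mu=\mu_0+\kappa(2v+b_1)$. So simple roots give nondegenerate cycles.

The choice $b_1=0$, $b_0=-\xi$ is a fold, and its two roots $\pm\sqrt\xi$ have equal ranks. Translate both roots until a chosen one reaches zero. This continues the chosen cycle to $\bw$, with $\mu=\mu_0\pm2\kappa\sqrt\xi$. The rank of $\bw$ is therefore the same on both sides of $\mu_0$, and hence at both ends of the segment.

Finally, every point of $\mathcal H$ has a neighborhood in which any two tuples are joined by a chain of rank-one changes inside $\mathcal H$. To find the chain, diagonalize their differences. If $\det K\ne0$ at both ends, a small generic translation makes it nonzero at every vertex, without changing the ranks at the ends. So the rank extends to a locally constant function on all of $\mathcal H$. Since $\mathcal H$ is connected, the rank is constant.

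\end{document}
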